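# SHARP LEAST-SQUARES GUARANTEES OF STRING-AVERAGED SCHEMES FOR THE INCONSISTENT MULTIPLE-SETS SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The string-averaged scheme of Buong and Nguyen converges weakly to a solution of the multiple-sets split feasibility problem (MSSFP) when a solution exists. We ask how good its limit is when none exists. Quality is measured by the sum of squared distances to the sets, with the weights induced by the strings. If the strings have length at most $n$ in the domain and $m$ in the image space, every fixed point is within the factor $\csc^2\frac{\pi}{2(n+m)}$ of the least-squares value. No smaller factor holds for all admissible step-sizes. For disjoint strings we find the exact factor for all weights and step-sizes.

When the domain carries one hard constraint, the factor for disjoint strings is asymptotic to $4m^2/\pi^2$. In that setting, averaging $S$ evenly spaced rotations of a string, where $S$ divides $m$, reduces it to order $m^2/S$, and no choice of strings of length $m$ reduces it below $m/4$.

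**KEYWORDS:** Metric projection; Multiple-sets split feasibility problem; String-averaged algorithmic scheme; Inconsistent problem; Proximity function

## 1. Introduction and preliminaries

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear mapping. Let $C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$ be nonempty closed convex sets. We write $E$ for the identity, $P_K$ for the metric projection onto $K$ and $d(\cdot,K)$ for the distance to $K$. The MSSFP [1] asks for
$$x\in\bigcap_i C_i\quad\text{with}\quad Ax\in\bigcap_j Q_j.\tag{1.1}$$

A *string* is a nonempty ordered list of distinct indices. Take strings $I_1,\dots,I_{S_1}$ covering $\{1,\dots,N\}$ and strings $J_1,\dots,J_{S_2}$ covering $\{1,\dots,M\}$. Denote their lengths by $n_s$ and $m_t$, and put $n=\max n_s$, $m=\max m_t$. Let $T_s^1$ and $T_t^2$ be the products of the projections along $I_s$ and $J_t$. Given positive weights with $\sum\beta_s=\sum\eta_t=1$, put $\mathcal P_1=\sum\beta_sT^1_s$ and $\mathcal P_2=\sum\eta_tT^2_t$. We call the strings with their weights a *pattern*. It is *disjoint* if each index occurs in only one string.

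Combining the CQ method [2] with string averaging [3], Buong and Nguyen [4] introduced the scheme
$$x^{k+1}=Tx^k,\qquad T=\mathcal P_1\big(E-\gamma A^*(E-\mathcal P_2)A\big),\qquad 0<\gamma<1/\|A\|^2.\tag{1.2}$$
They proved weak convergence to a solution, assuming that (1.1) has one. For a self-adaptive variant they also introduced the function
$$q(x)=\tfrac12\sum_t\eta_t\|(E-T_t^2)Ax\|^2 .$$

With noisy data or conflicting constraints, (1.1) may have no solution. The usual substitute is to minimize a weighted sum of squared distances [1], [5]. The sum that belongs to (1.2) is
$$f(x)=\sum_s\beta_s\sum_{i\in I_s}d^2(x,C_i)+\gamma f_Q(x),\qquad f_Q(x)=\sum_t\eta_t\sum_{j\in J_t}d^2(Ax,Q_j).\tag{1.3}$$
The sequence (1.2) still converges weakly whenever $T$ has a fixed point. *By what factor can the value of $f$ at the limit exceed $\inf f$?*

Earlier work on inconsistent problems is mostly qualitative.

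- The simultaneous methods of [1], [2], [5] minimize a proximity function exactly.
- Censor and Tom [6] studied the convergence of string averaging.
- Baillon, Combettes and Cominetti [7] proved that the cycles of periodic projections onto three or more sets have no variational characterization.
- Vanishing relaxation recovers a least-squares solution of a linear system [8], but for convex sets the relaxed cycles need not converge [9].

See [10] for a survey and [11], [12] for recent work. Among quantitative results, the error bound for the noisy Kaczmarz method in [13] involves a condition number. The incremental gradient bounds of [14] give a multiplicative estimate for cyclic projections onto $N$ sets when the relaxation is $O(1/N)$. We know of no earlier sharp factor, even for cyclic projections.

In Section 2.1 we answer the question for (1.2), and for cyclic projections with any relaxation in $(0,2)$. No regularity of the sets is needed. In Section 2.2 we treat one hard constraint in $H_1$, and show that $2q$ at a fixed point is a lower bound for the constrained least-squares value. In Section 2.3 we study, in that setting, how much overlapping strings help.

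Three ingredients have earlier sources. Inequality (2.3) is the convex-set form of an estimate used in adaptive filtering and online learning [15], [16]. The rank reduction in Theorem 2.1 is the standard argument of [17]. The examples in Section 2.3 turn a vector forth and back by projections, a device used for a single ordering in the consistent case in [18].

A mapping is *averaged* if it equals $(1-\alpha)E+\alpha U$ with $U$ nonexpansive and $\alpha\in(0,1)$. The first part of the proof of [4, Theorem 2.1], which does not use consistency, shows that $T$ is averaged. We need two more facts.

**Lemma 1.1** ([19]) Let $T$ be an averaged self-mapping of a Hilbert space and let $x^{k+1}=Tx^k$. Then $\lim\|x^{k+1}-x^k\|=\lim\|x^k\|/k$. If $T$ has a fixed point, then $\{x^k\}$ converges weakly to one.

**Lemma 1.2** ([20]) Let $r_0,\dots,r_L$ be real numbers, $L\ge2$. The inequality
$$\sum_{l=1}^L|r_l-r_{l-1}|^2\ge4\sin^2\theta\sum_{l=1}^L|r_l|^2$$
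holds

(i) with $\theta=\pi/(2L)$ if $r_0=r_L=0$;

(ii) with $\theta=\pi/L$ if $r_0=r_L$ and $\sum_{l=1}^Lr_l=0$.

In both cases $r_l=\sin 2l\theta$ gives equality. Taking coordinates extends the inequality to vectors.

## 2. Main results

### 2.1. The least-squares factor of the string-averaged scheme

Replacing $A,Q_j,\gamma$ by $\sqrt\gamma A,\sqrt\gamma Q_j,1$ changes neither $T$ nor $f$. In the proofs of this section we therefore take $\gamma=1$ and $\|A\|\le\sigma<1$.

An *array* consists of vectors $v_{t,l}\in H_2$ for $0\le l\le m_t$, vectors $u_{s,l}\in H_1$ for $0\le l\le n_s$, and a vector $w\in H_1$, such that
$$v_{t,0}=0,\qquad u_{s,0}=w,\qquad\|w\|\le\sigma\|\bar v\|,\qquad\text{where }\bar v=\sum_t\eta_tv_{t,m_t}.$$
Put $\bar u=\sum_s\beta_su_{s,n_s}$. The array is *closed* if $\bar u=0$, and *real* if its entries are real numbers. With inner sums over $l\ge1$, define
$$\begin{aligned}
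a&=\sum_t\eta_t\sum_l\|v_{t,l}\|^2+\sum_s\beta_s\sum_l\|u_{s,l}\|^2,\\
b&=\sum_t\eta_t\sum_l\|v_{t,l}-v_{t,l-1}\|^2+\sum_s\beta_s\sum_l\|u_{s,l}-u_{s,l-1}\|^2,\\
c&=\sum_t\eta_t\|v_{t,m_t}\|^2-\|w\|^2+\sum_s\beta_s\|u_{s,n_s}-\bar u\|^2 .
\end{aligned}\tag{2.1}$$
Then $c\ge0$, and $b=0$ only for the zero array.

Each $x\in H_1$ determines an array. Let $Ax+v_{t,l}$ be the points visited along $J_t$ from $Ax$. Let $w=A^*\bar v$, and let $x+u_{s,l}$ be the points visited along $I_s$ from $x+w$. Then $\bar u=Tx-x$.

**Lemma 2.1** The array of $x$ satisfies $f(x)\le a$ and, for every $z\in H_1$,
$$\|Tx-z\|^2+b+c\le\|x-z\|^2+2\sqrt{b\,f(z)}.\tag{2.2}$$

*Proof.* Each projected point belongs to its set, so $f(x)\le a$.

Consider a chain $y_l=P_{K_l}y_{l-1}$, $1\le l\le L$, and a point $p$. Put $g_l=y_{l-1}-y_l$ and $e_l=p-P_{K_l}p$. Since $p-e_l\in K_l$, we have $\langle g_l,y_l-p+e_l\rangle\ge0$. Expanding $\|y_{l-1}-p\|^2=\|y_l-p+g_l\|^2$ and summing gives
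$$\|y_L-p\|^2-\|y_0-p\|^2+\sum_l\|g_l\|^2\le2\sum_l\langle g_l,e_l\rangle.\tag{2.3}$$

Apply (2.3) to each $J_t$ with $p=Az$ and weight $\eta_t$, and to each $I_s$ with $p=z$ and weight $\beta_s$. For the strings $J_t$, the first two terms add up to
$$2\langle x-z,w\rangle+\sum_t\eta_t\|v_{t,m_t}\|^2.$$
For the strings $I_s$, they add up to
$$\|Tx-z\|^2+\sum_s\beta_s\|u_{s,n_s}-\bar u\|^2-\|x-z+w\|^2.$$
The total is $\|Tx-z\|^2-\|x-z\|^2+c$. The weighted sums of the $\|g_l\|^2$ and of the $\|e_l\|^2$ are $b$ and $f(z)$. The Cauchy–Schwarz inequality now gives (2.2). $\square$

**Lemma 2.2** With $\theta=\pi/(2n+2m)$, every array satisfies
$$\sqrt a\le\frac{\sqrt{b+c}+\|\bar u\|}{2\sin\theta}+\|\bar u\|.$$

*Proof.* Extend the rows of the array to lengths $m$ and $n$ by repeating their last entries. This preserves $b,c,\bar u$ and does not decrease $a$. Put $\bar u_l=\sum_s\beta_su_{s,l}$ and
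$$r_l=\Big(\sum_t\eta_t\|v_{t,l}\|^2\Big)^{1/2}\ \ (0\le l\le m),\qquad r_{m+l}=\|\bar u_l\|\ \ (1\le l\le n),$$
$$r'_l=\Big(\sum_s\beta_s\|u_{s,l}-\bar u_l\|^2\Big)^{1/2}\ \ (0\le l\le n),\qquad r'_{n+1}=0.$$
Then $r_0=r'_0=0$, $a=\sum r_l^2+\sum (r'_l)^2$ and $c=r_m^2-\|w\|^2+(r'_n)^2$. Since $\|w\|\le r_m$,
$$\|\bar u_1-w\|^2+r_m^2-\|w\|^2\ge(r_{m+1}-r_m)^2.$$
Split each increment of $u$ into its mean and its deviation from the mean. The last inequality and the triangle inequality give
$$b+c\ge\sum_{l=1}^{n+m}(r_l-r_{l-1})^2+\sum_{l=1}^{n+1}(r'_l-r'_{l-1})^2.$$
Now replace $r_{n+m}=\|\bar u\|$ by $0$. This changes the Euclidean norm of $(r,r')$, and that of its vector of increments, by at most $\|\bar u\|$. Lemma 1.2(i) then applies to both sequences, and $n+1\le n+m$. $\square$

For a given pattern and $\sigma\in(0,1)$, define
$$R(\sigma)=\max\frac{4ab}{(b+c)^2},\tag{2.4}$$
where the maximum is over the nonzero closed real arrays. It exists by homogeneity and compactness.

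**Theorem 2.1** If $\gamma\|A\|^2\le\sigma^2$, every fixed point $x$ of $T$ satisfies $f(x)\le R(\sigma)\inf f$. For a disjoint pattern no smaller constant is valid, even when $\gamma\|A\|^2=\sigma^2$, $H_1=H_2=\mathbb R^2$ and all the sets are lines.

*Proof.* The array of $x$ is closed. If $b=0$, then $f(x)=0$. Otherwise (2.2) gives $(b+c)^2\le4bf(z)$, and hence
$$f(x)\le a\le\frac{4ab}{(b+c)^2}f(z)\qquad(z\in H_1).$$

It remains to pass from vectors to real numbers. Let $X$ be the Gram matrix of the $v_{t,l}$, and $Y$ that of $w$ and the $u_{s,l}$, with $l\ge1$. The quantities $a,b,c,\|w\|^2,\|\bar v\|^2,\|\bar u\|^2$ are linear in $(X,Y)$. Consider the positive semidefinite pairs that have the given values of $b$ and $c$ and satisfy $\|\bar u\|^2=0$ and $\|w\|^2\le\sigma^2\|\bar v\|^2$. They form a compact convex set, so $a$ attains its maximum there at an extreme point, again denoted by $(X,Y)$.

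Let $V$ be the space of pairs of symmetric matrices whose ranges lie in those of $X$ and $Y$. Adding a small element of $V$ preserves positive semidefiniteness and all linear relations within each family of vectors. Suppose that $X$ or $Y$ has rank at least two.

- If $w=0$, then $\dim V\ge3$, so a nonzero element of $V$ preserves $b$ and $c$.
- If $w\ne0$, then $X$ and $Y$ are both nonzero and $\dim V\ge4$. So a nonzero element of $V$ preserves $b$, $c$ and $\sigma^2\|\bar v\|^2-\|w\|^2$.

Both cases contradict extremality. Thus both ranks are at most one, and the pair comes from a closed real array. This proves the bound.

For sharpness, take a closed real array with all increments nonzero. Such arrays are dense among closed real arrays. Put $\kappa=(b+c)/(2b)$. Choose $\alpha\in[-\sigma,\sigma]$ with $w=\alpha\bar v$, and let $A=\operatorname{diag}(\alpha,\sigma)$.

Along each row $r_0,r_1,\dots$ of the array, define
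$$g_l=r_{l-1}-r_l,\qquad\zeta_l=\zeta_{l-1}-g_lr_l-\kappa g_l^2.\tag{2.5}$$
On the rows of $v$, start from $\zeta_0=0$, and let $\bar\zeta$ be the $\eta$-mean of the final values. On the rows of $u$, start from $\zeta_0=\bar\zeta$. Since $2g_lr_l=r_{l-1}^2-r_l^2-g_l^2$, the $\beta$-mean of the final values on the rows of $u$ is $(b+c)/2-\kappa b=0$.

For $\varepsilon>0$, put $y_l=(r_l,\varepsilon\zeta_l/\sigma)$ on the rows of $v$ and $y_l=(r_l,\varepsilon\zeta_l)$ on the rows of $u$. Let the $l$th set of a string be the line through $y_l$ perpendicular to $y_{l-1}-y_l$. Because the pattern is disjoint, each set is defined exactly once.

Starting from $x=0$, the strings $J_t$ visit the prescribed points, and $A^*\mathcal P_20=(w,\varepsilon\bar\zeta)$. The strings $I_s$ then also visit the prescribed points, and $T0=(\bar u,0)=0$.

Let $z=(0,1/\varepsilon)$. With $p=Az$ on the rows of $v$ and $p=z$ on the rows of $u$,
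$$\langle y_{l-1}-y_l,\,p-y_l\rangle=-g_lr_l+\zeta_{l-1}-\zeta_l+O(\varepsilon^2)=\kappa g_l^2+O(\varepsilon^2).$$
As $\varepsilon\to0$, the distance from $p$ to the $l$th line thus tends to $\kappa|g_l|$, while the distance from $0$ tends to $|r_l|$. Hence
$$\frac{f(0)}{f(z)}\to\frac a{\kappa^2b}=\frac{4ab}{(b+c)^2}.\qquad\square$$

The worst case over patterns and step-sizes has a closed form, and the bound has a version that needs no fixed point.

**Theorem 2.2** For every pattern and every starting point, the sequence (1.2) satisfies
$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^Kf(x^k)\le\csc^2\!\Big(\frac{\pi}{2(n+m)}\Big)\inf f.\tag{2.6}$$
In particular, the right side bounds $f(x)$ at every fixed point $x$ of $T$. For all $n,m\ge1$, no smaller constant is valid for all admissible step-sizes, even with one string in each space.

*Proof.* Fix $z$, and let $D_k$ be the value of $b+c$ for the array of $x^k$. By (2.2),
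$$-f(z)\le D_k-2\sqrt{D_kf(z)}\le\|x^k-z\|^2-\|x^{k+1}-z\|^2.$$
Hence $\|x^{K+1}-z\|^2\le\|x^1-z\|^2+Kf(z)$, and Lemma 1.1 gives $\|x^{k+1}-x^k\|\to0$.

Let $\bar D_K$ be the mean of $D_1,\dots,D_K$. Summation and concavity of the square root give
$$\bar D_K-2\sqrt{\bar D_Kf(z)}\le\|x^1-z\|^2/K,$$
so $\limsup\bar D_K\le4f(z)$. By Lemma 2.2 and Minkowski's inequality,
$$\Big(\frac1K\sum_{k=1}^Kf(x^k)\Big)^{1/2}\le\frac{\sqrt{\bar D_K}}{2\sin\theta}+o(1),\qquad\theta=\frac\pi{2(n+m)}.$$
This proves (2.6). Taking $x^1=x$ gives the claim about fixed points.

For sharpness, take one string in each space and the closed array
$$v_l=\sin2l\theta\ \ (0\le l\le m),\qquad w=\sigma v_m,\qquad u_l=\sin2(m+l)\theta\ \ (1\le l\le n).$$
As $\sigma\to1$, we have $c\to0$ and $b\to4a\sin^2\theta$. Thus $\liminf_{\sigma\to1}R(\sigma)\ge\csc^2\theta$, and Theorem 2.1 applies. $\square$

The same method settles the classical case of one space and one string, with any relaxation.

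**Theorem 2.3** Let $N\ge2$, $\lambda\in(0,2)$ and $U_i=E-\lambda(E-P_{C_i})$. Every fixed point $x$ of $U_N\cdots U_1$ satisfies
$$\sum_id^2(x,C_i)\le\Big[1+\Big(\frac\lambda{2-\lambda}\Big)^2\cot^2\frac\pi{2N}\Big]\inf_z\sum_id^2(z,C_i).$$
The constant is the best possible for every $N$ and $\lambda$, even for lines in $\mathbb R^2$.

*Proof.* Translate so that $x=0$. Let $y_0=0$, $p_l=P_{C_l}y_{l-1}$, $g_l=y_{l-1}-p_l$ and $y_l=y_{l-1}-\lambda g_l$. Put $G=\sum\|g_l\|^2$ and $\kappa=1-\lambda/2$. From $y_N=0$ we get
$$\sum g_l=0,\qquad\sum\langle g_l,y_{l-1}\rangle=\frac\lambda2G,\qquad\sum\langle g_l,p_l\rangle=-\kappa G.$$
Summing the inequalities $\langle g_l,p_l-P_{C_l}z\rangle\ge0$ gives $\kappa G\le\sum\langle g_l,z-P_{C_l}z\rangle$. Hence $\kappa^2G\le\sum d^2(z,C_l)$. By Lemma 1.2(i),
$$\sum d^2(0,C_l)\le\sum\|p_l\|^2=\sum\|y_l\|^2+(1-\lambda)G\le\Big(\kappa^2+\frac{\lambda^2}4\cot^2\frac\pi{2N}\Big)G.$$
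This proves the bound.

For sharpness, take real $y_l$ close to $\sin(l\pi/N)$, with $y_0=y_N=0$ and $g_l=(y_{l-1}-y_l)/\lambda\ne0$. Put $p_l=y_{l-1}-g_l$, $\zeta_0=0$ and $\zeta_l=\zeta_{l-1}-\lambda(g_lp_l+\kappa g_l^2)$. Then $\zeta_N=0$.

Let $Y_l=(y_l,\varepsilon\zeta_l)$, and let $C_l$ be the line through $Y_{l-1}+(Y_l-Y_{l-1})/\lambda$ perpendicular to $Y_l-Y_{l-1}$. Then $U_lY_{l-1}=Y_l$, so $0$ is a fixed point. As in Theorem 2.1, $d(0,C_l)\to|p_l|$ and $d((0,1/\varepsilon),C_l)\to\kappa|g_l|$ as $\varepsilon\to0$. The equality case of Lemma 1.2(i) completes the proof. $\square$

### 2.2. The scheme with a hard constraint

From now on, $N=1$ and $\mathcal P_1=P_C$. As in the CQ method, we treat $C$ as a hard constraint, so the aim is to minimize $f_Q$ over $C$. The fixed points of $T$ are the points $x\in C$ such that
$$\langle(E-\mathcal P_2)Ax,\,Az-Ax\rangle\ge0\qquad(z\in C).\tag{2.7}$$
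They do not depend on $\gamma$, and they exist, for example, when $C$ is bounded.

The *factor* $\rho$ of a pattern $(J_t,\eta_t)$ is the least constant such that $f_Q(x)\le\rho\inf_Cf_Q$ for all data $H_1,H_2,A,C,Q_j$ and all fixed points $x$. Put
$$\rho_m=\max_{0\ne v\in\mathbb R^m}\frac{4ab}{(b+c)^2},\qquad a=\sum_{l=1}^mv_l^2,\quad b=\sum_{l=1}^m(v_l-v_{l-1})^2,\quad c=v_m^2,\tag{2.8}$$
where $v_0=0$.

**Theorem 2.4** For every pattern, every fixed point $x$ satisfies
$$2q(x)\le\inf_Cf_Q\le f_Q(x)\le\rho_m\inf_Cf_Q.\tag{2.9}$$
Every disjoint pattern has $\rho=\rho_m$, whatever its weights and number of strings. Moreover, $\rho_1=1$, $\rho_2=25/9$ and
$$\Big(1-\frac1{4m^2}\Big)\csc^2\frac\pi{2m+1}\le\rho_m\le\csc^2\frac\pi{2m+1}.\tag{2.10}$$

*Proof.* Define $v_{t,l}$ as before, and let $a,b,c$ be given by (2.1) with all terms in $u$ and $w$ omitted. Then $f_Q(x)\le a$ and $c=2q(x)$.

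Let $z\in C$ and $e_j=Az-P_{Q_j}Az$. Let $g_{t,j}$ be the vector $g_l$ of (2.3) at which $J_t$ projects onto $Q_j$. By (2.7), $\langle\bar v,Ax-Az\rangle\ge0$. So (2.3) yields
$$b+c\le2\sum_t\eta_t\sum_{j\in J_t}\langle g_{t,j},e_j\rangle\le2\sqrt{b\,f_Q(z)}.\tag{2.11}$$
The case $b=0$ is trivial. Otherwise $f_Q(z)\ge(b+c)^2/(4b)\ge c$, which gives the first inequality in (2.9). The second holds because $x\in C$.

Extend all rows to length $m$ as in Lemma 2.2, and regard $(\sqrt{\eta_t}\,v_{t,l})_t$ as a single vector. Then $a,b,c$ have the form (2.8) with vector entries. The rank argument of Theorem 2.1, with one Gram matrix and only $b$ and $c$ prescribed, gives $4ab/(b+c)^2\le\rho_m$. This proves (2.9).

Let the pattern be disjoint, and take $v\in\mathbb R^m$ with nonzero increments. Define $\zeta_l$ by (2.5) with $r_l=v_l$, $\zeta_0=0$ and $\kappa=(b+c)/(2b)$. Then $\zeta_m=0$. On one longest string, use the lines of Theorem 2.1 determined by $y_l=(v_l,\varepsilon\zeta_l)$, and let all other $Q_j$ equal $\mathbb R^2$.

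Take $H_1=C=\mathbb R$ and $A\xi=(0,\xi)$. Then $A^*\mathcal P_20=0$, so $0$ is a fixed point. As before, $f_Q(0)/f_Q(1/\varepsilon)\to4ab/(b+c)^2$. Hence $\rho=\rho_m$.

Clearly $\rho_1=1$. For $v=(1,\tau)$, the quotient in (2.8) equals $1+(1-\tau+\tau^2)^{-2}$, and for $v=(0,1)$ it equals $1$. Thus $\rho_2=25/9$.

Finally, put $\theta=\pi/(2m+1)$ and extend $v$ by $v_{2m+1-l}=-v_l$. Lemma 1.2(ii) gives $b+2c\ge4a\sin^2\theta$. Since $(b+c)^2\ge b(b+2c)$, the upper bound in (2.10) follows. For $v_l=\sin2l\theta$ we have
$$a=\frac{2m+1}4,\qquad b=(2m-1)\sin^2\theta,\qquad c=\sin^2\theta,$$
which gives the lower bound. $\square$

**Remark 2.1** By (2.9), the function $q$ of [4], evaluated at a fixed point, certifies how inconsistent the problem is at least. It gives no upper bound. For example, take $C=\mathbb R$, $A=E$ and one string through $Q_1=\{1\}$, $Q_2=\{0\}$. The point $0$ is fixed and $q(0)=0$, while $\inf f_Q=1/2$.

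### 2.3. Overlapping strings

By Theorem 2.4, disjoint patterns have the largest factor among all patterns with the same $m$. We now ask how much is gained by using each set in several strings. Put $\omega_j=\sum_{t:\,j\in J_t}\eta_t$, so that $f_Q(x)=\sum_j\omega_jd^2(Ax,Q_j)$. Our lower bounds come from the following lemma.

**Lemma 2.3** Let $K_1,\dots,K_M$ be closed convex cones in a Hilbert space $H$, and let $\mathcal P$ be the mapping that the pattern builds from them. Let $y\in H$, and put
$$F=\sum_j\omega_jd^2(y,K_j),\qquad\delta=\langle y-\mathcal Py,y\rangle.$$
If $\delta>0$, then
$$\rho\ge\frac{(F+\delta)^2}{4F\delta}\ge\frac F{4\delta}.$$

*Proof.* Since $\delta>0$, also $F>0$. Take $H_1=H_2=H\times\mathbb R$, $A=E$, $Q_1=K_1\times\{0\}$ and $Q_j=K_j\times\mathbb R$ for $j>1$. Choose $\xi$ with $\omega_1\xi^2=\delta$. Let $C$ be the line formed by the points $z_\tau=(\tau y,(2-\tau)\xi)$.

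The vector $(E-\mathcal P_2)z_1=(y-\mathcal Py,\omega_1\xi)$ is orthogonal to the direction $(y,-\xi)$ of $C$. So $z_1$ is a fixed point. For $\tau\ge0$,
$$f_Q(z_\tau)=\tau^2F+(2-\tau)^2\delta.$$
This equals $F+\delta$ at $\tau=1$, and $4F\delta/(F+\delta)$ at $\tau=2\delta/(F+\delta)$. $\square$

Suppose that $M=m=Sr$ with positive integers $S$ and $r$. Cut $(1,\dots,m)$ into consecutive blocks $B_1,\dots,B_S$ of length $r$. The pattern of *$S$ rotations* has the strings $J_t=(B_t,B_{t+1},\dots,B_{t-1})$, with block indices modulo $S$, and the weights $1/S$.

**Theorem 2.5**

(i) Every pattern satisfies $\rho\ge(\bar m+1)^2/(4\bar m)$, where $\bar m=\sum_t\eta_tm_t$. In particular, $\rho=1$ if and only if all strings have length one.

(ii) The pattern of $S$ rotations satisfies
$$\frac{m^2}{45S}\le\rho\le\frac{r(r+1)}2\big(1+\sqrt S\big)^2\le\frac{4m^2}S.$$

(iii) Every pattern formed by $S$ orderings of all $M=m$ sets, with any weights, satisfies
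$$\rho\ge\frac1{2\pi^2}\Big\lfloor\frac m{S(S+1)^S}\Big\rfloor^2.$$

*Proof.* (i) Apply Lemma 2.3 with $H=\mathbb R$, $K_j=\{0\}$ and $y=1$. Then $F=\bar m$ and $\delta=1$. The last claim follows because $\rho_1=1$.

(ii) Here $\omega_j=1$ for all $j$. Completing the square in the first inequality of (2.11) gives
$$\frac1S\sum_t\sum_j\|g_{t,j}-e_j\|^2\le\sum_j\|e_j\|^2=f_Q(z).$$
Keep only the terms with $j\in B_t$. Each $j$ then occurs once, so the triangle inequality gives
$$\sum_t\sum_{j\in B_t}\|g_{t,j}\|^2\le(1+\sqrt S)^2f_Q(z).$$
The squared distance from $Ax$ to the $l$th set of $B_t$ is at most $\|v_{t,l}\|^2\le l\sum_{j\in B_t}\|g_{t,j}\|^2$. Summing over $l\le r$ and over $t$ proves the upper bound.

For $r=1$, the lower bound follows from (i). Let $r\ge2$, $L=\lfloor r/2\rfloor$ and $\phi=\pi/(2L)$. Take an orthonormal basis $y,o_1,\dots,o_S$ of $\mathbb R^{S+1}$. Let $K(t,\psi)$ be the span of $\cos\psi\,y+\sin\psi\,o_t$ and of all $o_s$ with $s\ne t$. Assign to the block $B_t$, in this order:

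- the sets $K(t,i\phi)$ for $i=1,\dots,L$;
- the set $y^\perp$, if $r$ is odd;
- the sets $K(t+1,\pi/2-i\phi)$ for $i=1,\dots,L$.

The first $L$ projections of $J_t$ carry $y$ to $(\cos^L\phi)\,o_t$. This point belongs to every later set before the last $L$, and those carry it to $(\cos^{2L}\phi)\,y$. Hence
$$0<\delta=1-\cos^{2L}\phi\le L\phi^2=\frac{\pi^2}{4L}.\tag{2.12}$$
Since $d^2(y,K(t,\psi))=\sin^2\psi$, we have $F=S(r-L)$. Lemma 2.3 gives
$$\rho\ge\frac{SL(r-L)}{\pi^2}\ge\frac{2Sr^2}{9\pi^2}\ge\frac{m^2}{45S}.$$

(iii) Let $L=\lfloor m/(S(S+1)^S)\rfloor$. We may assume that $L\ge1$.

First we find $S+1$ disjoint groups of $SL$ indices, no two of which interleave in any string. Cut from $J_1$ consecutive groups of size $SL(S+1)^{S-1}$. Treat the other strings in turn. If the groups currently have size $(S+1)\nu$, scan the string until some group has supplied $\nu$ indices. Keep just these indices of that group, and continue the scan, counting afresh, with the other groups. A waiting group loses fewer than $\nu$ indices at each of at most $S$ stops, so every group is served. After $S-1$ strings the groups have size $SL$.

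There are $S+1$ groups and $S$ strings, so some group $B$ is the last group in no string.

Next we label the indices of each group. In round $h=1,\dots,L$, find in each string the first unlabelled index of the group, and give all these indices the label $h$. A round uses at most $S$ indices, so all $L$ rounds are possible. Give any remaining indices the label $L$. The index found in a string in round $h$ is preceded in its group only by labels smaller than $h$. Thus, along every string, the running maximum of the labels of a group passes through $1,\dots,L$ without a jump.

Let $H=\mathbb R^2$, $y=(1,0)$ and $\phi=\pi/(2L)$. For an index $j$ with label $h$, let $K_j$ be the sector of polar angles $[h\phi,\pi/2]$ if $j\in B$, and $[0,\pi/2-h\phi]$ otherwise. For indices outside the groups, let $K_j=\mathbb R^2$.

Each string leaves $y$ fixed until it reaches $B$. In $B$ it makes $L$ turns through the angle $\phi$. In the next group it makes $L$ turns back, and then it stays fixed. Each turn multiplies the norm by $\cos\phi$, so (2.12) holds again. Also $F\ge\sum_{h=1}^L\sin^2h\phi\ge L/2$. Lemma 2.3 gives $\rho\ge L^2/(2\pi^2)$. $\square$

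**Remark 2.2** By (i), and by (ii) with $S=m$, the infimum of the factor over patterns whose strings all have length $m$ lies between $m/4$ and $(1+\sqrt m)^2$. So the $m$ rotations are optimal up to a factor $4+o(1)$. By (iii), any fixed number of orderings leaves the factor quadratic in $m$. This includes the average of a forward and a backward sweep.

## 3. Conclusion

When the MSSFP has no solution, the fixed points of the string-averaged scheme are still approximate least-squares solutions, with a factor that is independent of the sets and of the dimension. We found the best factor in terms of the string lengths, and the exact factor of every disjoint pattern. With one hard constraint, overlapping strings of length $m$ can lower its order from $m^2$ to $m$, and no further.

Two questions remain open here. We do not know whether the order $m^2/S$ is optimal among all patterns of $S$ orderings, uniformly in $S\le m$. We also have not decided whether the mean in (2.6) can be replaced by the last iterate when $T$ has no fixed point.
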